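\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\win}{\omega_{\mathrm{in}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{On the Alphabets of Matroids and Ideal Secret Sharing Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existence of a vector linear code depends jointly on the characteristic of the field and on the dimension. We study the corresponding question for matroids when the code need not be linear and the alphabet size need not be a prime power. For a matroid $\M$, let $\A(\M,d)$ be the set of integers $n\geq 2$ such that $\M$ has a partition representation (an almost affine code) over an alphabet of size $n^d$. We prove that a set of integers greater than $1$ equals $\bigcup_d\A(\M,d)$ for some matroid if and only if it is recursively enumerable and closed under products and integer roots. For a set $S$ whose members involve only finitely many primes, we also prove that $\{n^c: n\in S\}=\A(\M,1)$ for some $\M$ and some $c\geq1$ if and only if $S$ is closed under products and is accepted in nondeterministic time $n^{O(1)}$. The matroids constructed are connected, so both characterizations apply to the secret sizes of ideal secret sharing schemes. For example, there is an access structure that has ideal schemes, and the size of the secret domain in every one of them is a power of $6$.
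\end{abstract}

\section{Introduction}
A basic question about a coding problem is which alphabets admit a solution. For scalar linear network codes, Dougherty \textit{et al.} proved that the possible characteristics form a finite or co-finite set \cite{poly}. Das and Rai considered the set $P(\mathcal N,d)$ of characteristics over which a network $\mathcal N$ has a $d$-dimensional vector linear solution, and found that it can grow or shrink when $d$ is increased \cite{dasrai}. Different characteristics may therefore call for different dimensions. They do not interact, however. A linear code over an abelian group of order $\prod_p p^{d_p}$ splits into one code for each prime, so it can impose no relation between $d_2$ and $d_3$. This paper asks which relations become possible without linearity.

Non-linear codes are known to be stronger than linear codes on networks \cite{insuff}. Connelly and Zeger gave, for every composite $m$, a network that is solvable over an alphabet of size $m$ and has no vector linear solution \cite{cz}. A network code only has to respect a list of functional dependencies. Matroids, from which many of the standard networks are derived \cite{dfzmatroid}, demand much more: \emph{every} set of variables must be uniformly distributed and carry a prescribed whole number of symbols. Such codes are called partition representations \cite{matus} or almost affine codes \cite{sa}. Brickell and Davenport showed that they are equivalent to ideal secret sharing schemes \cite{bd}.

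The characteristic sets of scalar linear representations of matroids are classified \cite{kahn}. K\"uhne \textit{et al.} found a matroid that is multilinear, \textit{i.e.}, vector linear, in every positive characteristic but not in characteristic $0$ \cite{kpy}. Characteristic sets over division rings can be non-computable \cite{skew}. For partition representations, the alphabet sizes have been determined for particular matroids. The V\'amos matroid has none \cite{seymour}, the Fano matroid has the powers of $2$, and the non-Fano matroid has the odd numbers \cite{matus}. A matroid that admits the sizes $2$ and $3$ admits every size \cite{bc}. K\"uhne and Yashfe proved that it is undecidable whether a matroid admits some size \cite{ky}, and Li proved the analogous result for networks \cite{li}. These results do not say which sets of sizes occur. Simonis and Ashikhmin asked whether every partition representable matroid is multilinear \cite{sa}; in that case every non-empty set of sizes would contain a prime power.

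\subsection{Notations}
For a matroid $\M$, we write $\A(\M,d)$ for the set of integers $n\geq2$ such that $\M$ has a partition representation over an alphabet of size $n^d$, and we put $\A(\M)=\bigcup_{d\geq1}\A(\M,d)$. The letter $S$ denotes a set of integers greater than $1$. It is \emph{closed under roots} if $n^d\in S$ implies $n\in S$, for integers $n\geq2$ and $d\geq1$. It is in NE if a nondeterministic machine accepts exactly its members $n$, in time $n^{O(1)}$.

For functions on a common domain, $X\preceq Y$ means that $X$ is a function of $Y$. They are \emph{equivalent} if each is a function of the other. The bracket $[i=1]$ is $1$ if $i=1$ and $0$ otherwise.

\subsection{Our Contributions}
We show that $S=\A(\M)$ for some matroid $\M$ if and only if $S$ is recursively enumerable and closed under products and roots (Theorem~\ref{main1}). Thus a matroid can tie the dimensions in different characteristics together in any recursively enumerable way that is compatible with concatenating and scaling.

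When only finitely many primes are involved, we control the exact alphabet sizes up to a fixed power. For such a set $S$, there are $\M$ and $c$ with $\A(\M,1)=\{n^c:n\in S\}$ if and only if $S$ is closed under products and lies in NE (Theorem~\ref{main2}). The exponent $c$ cannot always be $1$.

Both theorems hold for ideal secret sharing. In particular, there is an ideal access structure that has no ideal scheme over any alphabet of prime power size (Corollary~\ref{six}). Its matroid is not multilinear.

Several ingredients are borrowed. That $M(K_4)$ forces a group is due to Mat\'u\v{s} \cite{matus}. Equations between matrices or endomorphisms are encoded in \cite{kpy,ky,li}. Additive shares that hide a value from a bounded number of probes come from Ishai \textit{et al.} \cite{isw}, and multiplication of masked values comes from Beaver \cite{beaver}. The passage from a first-order sentence to identities whose finite models are products follows McKenzie \cite{mckenzie}. The main additional steps are a construction that turns non-uniform, non-linear solutions into matroid representations (Lemma~\ref{matroid}), a system that forces a ring multiplication in all characteristics at once (Lemma~\ref{ring}), and a comparison between fields of different characteristics (Lemma~\ref{compare}).

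\subsection{Organization of the paper}
Section~\ref{defs} recalls the definitions. Section~\ref{parts} builds the systems of constraints from which our matroids are obtained. Section~\ref{results} proves the main results, and Section~\ref{concl} concludes. The three longer proofs of Section~\ref{parts} are in the Appendix.

\section{Partition Representations}\label{defs}
\begin{definition}
Let $\M$ be a matroid with ground set $E$ and rank function $r$. A \emph{partition representation of degree} $n\geq2$ is a collection of functions $(X_e)_{e\in E}$ on a finite set such that, for every $T\subseteq E$, the tuple $(X_e)_{e\in T}$ takes exactly $n^{r(T)}$ values, each equally often.
\end{definition}
The set of degrees is $\A(\M,1)$. It is closed under products, since two representations can be used side by side. It lies in NE, since a representation is described by a table with $n^{r(E)}$ rows. A $d$-dimensional multilinear representation over $\F_q$ gives one of degree $q^d$.

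A perfect secret sharing scheme with a uniform secret is \emph{ideal} if the secret and every share take values in an alphabet of the same size $n$. The \emph{port} of $\M$ at $e$ is the access structure on $E\setminus\{e\}$ whose qualified sets are those that span $e$. We use the following facts \cite{bd,matus}. Every access structure that has an ideal scheme and no redundant participant is a port of a connected matroid. A port of a connected matroid $\M$ with at least two elements has an ideal scheme with alphabet size $n$ if and only if $n\in\A(\M,1)$.

We also use Fagin's theorem \cite{fagin}, combined with Skolemization: if an isomorphism-closed class of finite structures is in NP, then there is a universal first-order sentence, with additional function and relation symbols, such that the class consists of the reducts of its finite models.

\section{Constituent Systems}\label{parts}
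\subsection{Systems and their matroids}
For $k\geq3$, put
\[
t=2k+1,\qquad h=8k+1,\qquad L=3h+1 .
\]
\begin{definition}
A \emph{system} has finitely many variables, including $0$ and the \emph{sources} $\omega_1,\ldots,\omega_k$. Some variables are \emph{handles}: these are the sources and the members of an ordered list of disjoint \emph{families} $(P_1,\ldots,P_t)$. Each family has a designated source $\omega_a$ and a non-empty tuple $\omega_J$ of other sources. There are finitely many constraints, each of the form
\begin{equation}\label{constraint}
X-Y\preceq(H_1,\ldots,H_j),\qquad j\geq1,
\end{equation}
where $X,Y$ are variables and the $H_i$ are handles, at most two of which are not sources. The \emph{size} is the total number of variables and constraints.

A \emph{solution} over a finite abelian group $B$ assigns functions $B^k\to B$ to the variables so that $0$ is zero, the sources are the projections, and the constraints hold. It is \emph{normalized} if all variables vanish at the origin.
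\end{definition}

We need solutions of a special shape. Let $N=\prod_{p\mid N}p^{d_p}\geq2$, let $\kappa$ divide every $d_p$, and put
\begin{equation}\label{GK}
G=\prod_{p\mid N}\F_{p^{d_p}},\qquad K=\prod_{p\mid N}\F_{p^{\kappa}}\subseteq G,\qquad B=G^L .
\end{equation}
The coordinates of $b\in B$ are $b^{(0)},\ldots,b^{(3h)}$.

\begin{definition}
A function $X:B^k\to B$ is \emph{layered} if each $X^{(i)}$ is a $K$-linear combination of the coordinates $\leq i$ of the sources, plus an arbitrary function of their coordinates $\leq i-h$. For at most one \emph{exceptional index} $i$, the linear combination may also use the coordinates $i+1$.

\emph{Coefficients} for a family are elements $\lambda_{ij}\in K$, $1\leq i\leq t$, $j\in J$, with $\sum_i\lambda_{ij}=0$ for each $j$. A \emph{layered solution} for $(N,\kappa)$ gives, for every choice of coefficients for all families, a solution over $B$ with two properties. First, all variables are layered, with exceptional indices that do not depend on the coefficients. Second, each family has the form
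\begin{equation}\label{family}
P_i=\omega_a+\sum_{j\in J}\lambda_{ij}\omega_j+[i=1]u,
\end{equation}
where the function $u\preceq\omega_J$ is determined by the coefficients of earlier families.
\end{definition}

\begin{lemma}\label{matroid}
There is a constant $\gamma(k)$ with the following property. For every system with $k$ sources and size $\ell$, and every $\kappa\geq\gamma(k)\log\ell$, there is a connected matroid $\M$ such that:
\begin{enumerate}
\item if $n\in\A(\M,1)$, the system has a normalized solution over an abelian group of order $n$;
\item if the system has a layered solution for $(N,\kappa)$, then $N^L\in\A(\M,1)$.
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{appA}.

\textit{Intuition}: Only the handles become elements of the matroid. Every other variable is a sum of so many elements that no $k$ elements isolate it. Any $k$ elements define a block triangular map with linear diagonal blocks, and random coefficients make those blocks invertible whenever the constraints allow it. The exceptional indices prevent a single triangular structure from serving all elements at once.

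In the rest of this section we enlarge a system step by step. A step \emph{forces} a statement if the statement holds in every normalized solution. It is \emph{feasible} if a given layered solution extends to the new variables. We fix $\nu\geq2$ and use $k=2\nu+7$ sources, named
\[
\xi_1,\ldots,\xi_\nu,\ \eta_1,\ldots,\eta_\nu,\ \sigma,\ x,\ x',\ y,\ z,\ z',\ s .
\]
The $\xi_i$ and $\eta_i$ are the \emph{main} sources. The tuple $\win$ consists of all sources other than $z,z',s$.

\subsection{Sums}
Let $\omega_J$ consist of all sources other than $s$, and impose $u,v,w\preceq\omega_J$. Add a family with designated source $s$ and constraints $P_i-s\preceq\omega_J$. For each of the two choices $(v_0,v_t)=(0,u)$ and $(v_0,v_t)=(v,w)$, add new variables $v_1,\ldots,v_{t-1},V_1,\ldots,V_t$ and the constraints
\[
v_i\preceq\omega_J,\qquad V_i-P_i\preceq\omega_J,\qquad V_i-v_{i-1}\preceq P_i,\qquad V_i-v_i\preceq s\qquad(1\leq i\leq t).
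\]
\begin{lemma}\label{sum}
This forces $w=u+v$. It is feasible if $w=u+v$, the three functions do not depend on $s$, and they have at most one exceptional index among them.
\end{lemma}
\begin{IEEEproof}
Write $P_i=s+U_i$ and $V_i-v_{i-1}=f(P_i)$. At $\omega_J=0$ we have $V_i=P_i=s$, so $f$ is the identity. Setting $s=0$ in the last constraint gives $v_i=v_{i-1}+U_i$. Hence $u=\sum_iU_i=w-v$. For feasibility, use (\ref{family}) and define $v_i,V_i$ by these formulas.
\end{IEEEproof}
We now use integer linear equations freely between variables that do not depend on $s$. The families created by Lemma~\ref{sum} come last in the order.

To \emph{split} $u\preceq\omega_J$ \emph{along} a source $\omega_a\neq s$ outside $\omega_J$ means to add variables $U_i\preceq\omega_J$ and a family $(P_i)$ with
\[
P_i=\omega_a+U_i,\qquad \sum_iU_i=u .
\]
In a layered solution these are given by (\ref{family}). Unless stated otherwise, $\omega_J=\win$.

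\subsection{Endomorphisms and coordinates}\label{endo}
An \emph{operator} $A$ is a variable $f_A\preceq z$. For $u,w\preceq\win$, we impose $w=Au$ by splitting $u$ along $z$ and adding
\[
w_i\preceq\win,\qquad f_A+w_i\preceq P_i,\qquad w=\sum_iw_i .
\]
Each operator is also applied to $\eta_1$, with a new output variable.

\begin{lemma}\label{operator}
This forces $f_A$ to be an endomorphism of $B$, and $w=f_A(u)$.
\end{lemma}
\begin{IEEEproof}
Setting $\win=0$ identifies the function of $P_i$, and gives $f_A(z)+w_i=f_A(z+U_i)$ for all $z$. Telescoping yields $f_A(z)+w=f_A(z+u)$. Thus $w=f_A(u)$, and the case $u=\eta_1$ gives additivity.
\end{IEEEproof}

Introduce operators $E_{ij}$ for $0\leq j\leq i\leq3h$, and $E_{j,j+1}$ for $0\leq j<3h$. By applying both sides to $\eta_1$, impose
\begin{gather*}
\sum_jE_{jj}=1,\qquad E_{ij}E_{i'j'}=\delta_{ji'}E_{ij'}\quad(i\geq j,\ i'\geq j'),\\
E_{j,j+1}E_{j+1,j}=E_{jj},\qquad E_{j+1,j}E_{j,j+1}=E_{j+1,j+1}.
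\end{gather*}
Then $B=\bigoplus_jE_{jj}B$, and $E_{j+1,j}$ maps one summand bijectively onto the next. So these equations force $B=G^L$ for some abelian group $G$, with $E_{ij}$ moving coordinate $j$ to coordinate $i$ when $i\geq j$.

The step is feasible with the matrix units, taking $f_A=Az$ and $w_i=AU_i$. An equation that involves $E_{j,j+1}$ produces only linear functions, whose only possible exceptional index is $j$. No exceptional index will occur anywhere else.

A \emph{small variable} is a variable $u$ with a companion $\hat u$ satisfying
\[
u,\hat u\preceq\win,\qquad E_{2h,2h}\hat u=\hat u,\qquad u=E_{3h,2h}\hat u .
\]
We regard it as one $G$-valued function, stored in coordinate $3h$ of $u$ and in coordinate $2h$ of $\hat u$. In a layered solution it may be any function of the coordinates $\leq h$ of $\win$. In an equation between small variables, the name of a source $\omega_i$ stands for $E_{3h,0}\omega_i$, that is, for its coordinate $0$.

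For small $u,w$, the notation $w=Au$ will mean $w=A\hat u$. This forces $w$ to be the image of $u$ under an endomorphism of $G$ that depends only on $A$. Every endomorphism of $G$ is feasible, $K$-linear or not, because $A$ can read coordinate $2h$ and write coordinate $3h$.

\subsection{Products}\label{prod}
Add one variable $\mu\preceq(z,z')$. For each small variable $u$ used as a left factor, split $\hat u$ along $z$, with handles $P_i=z+U_i$. For each small variable $v$ used as a right factor, split $\hat v$ along $z'$, with handles $Q_j=z'+V_j$. Add variables $r_i$ belonging to $u$, and $l_j$ belonging to $v$, with
\begin{equation}\label{rl}
r_i\preceq(\win,z'),\quad \mu+r_i\preceq(P_i,z'),\qquad l_j\preceq(\win,z),\quad \mu+l_j\preceq(z,Q_j).
\end{equation}
For small $w$, the notation $w=u\cdot v$ stands for
\begin{equation}\label{wij}
w_{ij}\preceq\win,\qquad \mu+r_i+l_j+w_{ij}\preceq(P_i,Q_j),\qquad w=\sum_{i,j}w_{ij}.
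\end{equation}
\begin{lemma}\label{product}
Suppose the product $x\cdot y$ is present. These constraints force a biadditive operation $*$ on $G$, and maps $g_u,g'_v:G\to G$ fixing $0$, such that every product satisfies
\begin{equation}\label{star}
u\cdot v=u*v+g_u(v)+g'_v(u).
\end{equation}
The map $g_u$ is additive if $u\cdot y$ is present. The step is feasible if every product has its value in the ring $G$ of (\ref{GK}).
\end{lemma}
The proof is given in Appendix~\ref{appB}.

Lemma~\ref{product} allows $*$ to be zero, which is what a linear solution would give. The next lemma excludes this.

\begin{lemma}\label{ring}
Consider finitely many polynomial equations with integer coefficients, in small variables that are constrained not to depend on $x,x',y$. There is a step that forces the following: the group $G$ is the additive group of a commutative ring $R$ with identity, and the equations hold in $R$ after a suitable constant is added to each variable. The step is feasible if the equations hold in the ring $G$ of (\ref{GK}) and $d_p\geq p$ for all $p\mid N$.
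\end{lemma}
The proof is given in Appendix~\ref{appC}.

We apply Lemma~\ref{ring} once, to all the polynomial equations in the next three sub-sections. There we work with the shifted variables; shifting does not affect functional dependence. We include an equation $\eta_1=\eta_1^2w$ with $w$ new. It excludes non-zero nilpotents, so
\[
R=\prod_{i\in I}F_i
\]
is a product of finite fields. We write $\supp(u)$ for the idempotent that is $1$ exactly in the components where $u\neq0$. It is the unique $b$ for which $bu=u$ and $b=uw$ for some $w$.

\subsection{Characters}
Let $u,v$ be small variables constrained to depend only on the main sources. Add $\check u$ with $E_{hh}\check u=\check u$ and $E_{3h,h}\check u=u$. Split $\check u$ along $\sigma$, with $\omega_J$ the main sources. These families come first in the order. Add small variables $f\preceq\sigma$, $f_i\preceq\omega_J$, $f_i'\preceq P_i$ and $w$, with the polynomial equations
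\[
f_i'=ff_i,\qquad v=f_1\cdots f_t,\qquad fvw=1 .
\]
\begin{lemma}\label{character}
This forces $v\preceq u$. It is feasible if $u$ depends only on coordinate $0$ of the main sources and $v=\chi(u)$ for a homomorphism $\chi:(G,+)\to G^\times$.
\end{lemma}
\begin{IEEEproof}
All values of $f$ and $f_i$ are units. Let $c_i$ be the value of $f_i$ at $\omega_J=0$. That point identifies $f_i'$ as a function of $P_i$, and gives $c_if(\sigma+U_i)=f(\sigma)f_i$. Telescoping yields $c_1\cdots c_tf(\check u)=f(0)v$, and $\check u\preceq u$.

For feasibility take $f=\chi(\sigma^{(h)})$, $f_i=\chi(U_i^{(h)})$ and $f_i'=\chi(P_i^{(h)})$. The function $\check u$ is layered, and the new small variables use only coordinates $\leq h$.
\end{IEEEproof}
In our layered solutions, small variables depend on no coefficients other than those of the character families. Hence the order ``characters, then operators and products, then sums'' meets the requirement in (\ref{family}).

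\subsection{Sentences}
Let $\varphi$ be a universal sentence with variables among $\eta_1,\ldots,\eta_\nu$ and arities at most $\nu$. On a field, a relation can be written as the zero set of a function, and a constant as the value of a function at $0$. We therefore assume that all symbols are functions of positive arity.

For each symbol $\Phi$ of arity $j$, add a small variable $[\Phi]\preceq(\xi_1,\ldots,\xi_j)$. For each term $\tau$ of $\varphi$, and each term $\Phi(\eta_1,\ldots,\eta_j)$, add a small variable $[\tau]\preceq(\eta_1,\ldots,\eta_\nu)$, with $[\eta_i]=\eta_i$ and $[0]=0$. For $\tau=\Phi(\tau_1,\ldots,\tau_j)$ impose
\begin{equation}\label{divided}
[\Phi]-[\tau]=\sum_{i=1}^j(\xi_i-[\tau_i])\,w_{\tau,i},
\end{equation}
where the $w_{\tau,i}$ are new. Give the atom $\tau=\tau'$ the truth value $1-\supp([\tau]-[\tau'])$. Compute conjunction by multiplication and negation by subtraction from $1$, and require the quantifier-free part of $\varphi$ to have value $1$.

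\begin{lemma}\label{sentence}
This forces every $F_i$ to carry a model of $\varphi$, with each $[\tau]$ evaluated componentwise when the main sources are restricted to coordinate $0$. It is feasible for any models of $\varphi$ on the fields in (\ref{GK}).
\end{lemma}
\begin{IEEEproof}
Set the other coordinates of the main sources to zero, so that each main source ranges over $R$. Then $[\Phi]$ defines an operation $\Phi$ on $R$. The $[\tau_i]$ do not depend on the $\xi$'s, so we may put $\xi_i=[\tau_i]$ in (\ref{divided}). This gives $[\tau]=\Phi([\tau_1],\ldots,[\tau_j])$. For $\tau=\Phi(\eta_1,\ldots,\eta_j)$, the same equation shows that each component of $\Phi$ depends only on that component of its arguments. Hence $\varphi$ holds in every $F_i$.

Conversely, suppose the operations act componentwise. In each component, either some $\xi_i-[\tau_i]$ is invertible or the left side of (\ref{divided}) vanishes. So the $w_{\tau,i}$ exist.
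\end{IEEEproof}
The same construction applies a symbol to any small variable that depends only on the $\eta$'s. We keep the main sources restricted to coordinate $0$ in the next proof.

\subsection{Comparing the components}
Suppose $\varphi$ has unary function symbols $\rho,\rho'$ whose images have at least three elements in every finite model. Let $M_i=\rho(F_i)$ and $M_i'=\rho'(F_i)$. Add small variables $u_1\preceq\eta_1$ and $u_2\preceq\eta_2$, and put
\[
b=\supp(\rho(\eta_1)-\rho(\eta_2)),\qquad b'=\supp(\rho'(u_1)-\rho'(u_2)).
\]
Use Lemma~\ref{character} to add a variable $v\preceq b$, and impose $b'=A(v-1)+A'b$ with new operators $A,A'$. This forces $b'\preceq b$. Force $b\preceq b'$ in the same way. Then repeat the whole construction with $\rho$ and $\rho'$ interchanged.

\begin{lemma}\label{compare}
This forces the multisets $\{|M_i|\}_{i\in I}$ and $\{|M_i'|\}_{i\in I}$ to be equal. It is feasible if the fields in (\ref{GK}) can be numbered cyclically so that $|M_j'|=|M_{j+1}|$, and $p'-1$ divides $d_p$ for all primes $p,p'$ dividing $N$.
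\end{lemma}
\begin{IEEEproof}
Identify idempotents with subsets of $I$. The variable $b$ takes every such value, so $b'=\beta(b)$ for a permutation $\beta$ of the subsets. Fix $j\in I$, and let $\mathcal Z=\{b:j\notin\beta(b)\}$. It has $2^{|I|-1}$ members.

Now $b\in\mathcal Z$ exactly when a fixed function of $\eta_1$ equals a fixed function of $\eta_2$. Consequently, for $m_1,\ldots,m_4\in\prod_iM_i$, if the supports of $m_1-m_2$, $m_3-m_2$ and $m_3-m_4$ lie in $\mathcal Z$, so does the support of $m_1-m_4$. In a set with at least three elements, three successive changes of value may end at the starting value or away from it. Hence $\mathcal Z$ is closed under taking subsets. Using two disjoint members and the empty set, we see that it is also closed under unions. By its size, $\mathcal Z$ consists of the subsets that avoid one index $\pi(j)$.

Thus $b'_j=b_{\pi(j)}$, and $\pi$ is a permutation because $\beta$ is. If two values of $\eta_1$ have different images in $M_{\pi(j)}$, set $\eta_2$ equal to the first of them. Then $b'_j$ is $0$ for the first value and $1$ for the second, so they give different values of $\rho'(u_1)_j$. Therefore $|M_{\pi(j)}|\leq|M_j'|$. The second copy gives $\sum_j|M_j'|\leq\sum_j|M_j|$, so all these inequalities are equalities.

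For feasibility, choose $u_l$ so that $\rho'(u_l)_j$ is the image of $\rho(\eta_l)_{j+1}$ under a fixed bijection $M_{j+1}\to M_j'$. Then $b'_j=b_{j+1}$. If there is only one field, take $v=1$, $A=0$ and $A'=1$. Otherwise let $p_j$ be the characteristic of $F_j$. By Fermat's little theorem, $F_j$ has an element $\zeta_j$ of multiplicative order $p_{j+1}$. Choose an additive map $\psi_j:F_{j+1}\to\F_{p_{j+1}}$ with $\psi_j(1)=1$, and put
\[
\chi(u)_j=\zeta_j^{\psi_j(u_{j+1})}.
\]
Take $v=\chi(b)$ and $A'=0$, and let $A$ multiply component $j$ by $(\zeta_j-1)^{-1}$. The other three dependencies are also cyclic shifts by one place, and are treated in the same way.
\end{IEEEproof}

\section{Main Results}\label{results}
We encode a positive integer $N$ by its factorization. Write its primes and their exponents in binary, separated by commas. Read the string as a number in base $4$, with the digits $1,2,3$ for the three symbols, and add $3$. Call the result $\langle N\rangle$; in particular $\langle1\rangle=3$.

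A finite structure with unary functions $\rho,\rho'$ has \emph{type} $(q,N,N')$ if it has $q$ elements and the two images have sizes $\langle N\rangle$ and $\langle N'\rangle$. Its \emph{ratio} is $qN'/N$.

Let $N\geq2$ have maximal prime power divisors $q_1>\cdots>q_m$. Put $N_1=N_{m+1}=1$, and $N_j=q_j\cdots q_m$ for $2\leq j\leq m$. The \emph{types of $N$} are $(q_j,N_j,N_{j+1})$, $1\leq j\leq m$. The first has ratio $N$ and the others have ratio $1$. If the primes dividing $N$ lie in a fixed finite set $\Pi$, then $N_j,N_{j+1}\leq q_j^{|\Pi|}$. So, once $q_j$ is large enough in terms of $\Pi$,
\begin{equation}\label{fit}
\langle N_j\rangle,\ \langle N_{j+1}\rangle\leq(\log q_j)^{O_\Pi(1)}\leq q_j .
\end{equation}

\begin{lemma}\label{assembly}
Let $S$ be closed under products. Let $\varphi$ be a universal sentence all of whose finite models have a type with ratio in $S\cup\{1\}$. There are constants $\gamma$ and $L$, depending only on a bound for the arities and the number of variables of $\varphi$, such that for every $\kappa\geq\gamma\log|\varphi|$ some connected matroid $\M$ satisfies:
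\begin{enumerate}
\item $\A(\M,1)\subseteq\{N^L:N\in S\}$;
\item $N^L\in\A(\M,1)$ whenever $\varphi$ has models of all the types of $N$, and every exponent in the factorization of $N$ is divisible by $\kappa\prod_{p\mid N}p(p-1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Build the system of Section~\ref{parts} for $\varphi$. For fixed $\nu$, its size is polynomial in the length $|\varphi|$. Apply Lemma~\ref{matroid}.

Every degree has the form $|R|^L$, where $R=\prod_iF_i$. By Lemma~\ref{sentence}, each $F_i$ carries a model of some type $(q_i,N_i,N_i')$. Lemma~\ref{compare} gives $\prod_iN_i=\prod_iN_i'$. Hence
\[
|R|=\prod_i\frac{q_iN_i'}{N_i}\in S\cup\{1\},
\]
and $|R|>1$. This proves the first part. For the second, place the given models on the fields in (\ref{GK}). Every step of Section~\ref{parts} is then feasible, so there is a layered solution for $(N,\kappa)$.
\end{IEEEproof}

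\begin{theorem}\label{main1}
A set $S$ of integers greater than $1$ equals $\A(\M)$ for some matroid $\M$ if and only if it is recursively enumerable and closed under products and roots. The matroid can be taken to be connected.
\end{theorem}
\begin{IEEEproof}
Consider the `only if' part. Representations can be enumerated, and closure under roots is immediate. If $n^d$ and $m^e$ are degrees, then so is $(nm)^{de}$.

For the `if' part, fix a machine that lists $S$. Consider the finite structures that have a type $(q,N,N')$ whose ratio is $1$, or is a power of a number listed within $q$ steps. Working with factorizations, this can be decided in time polynomial in $q$. Fagin's theorem gives a sentence $\varphi$, and Lemma~\ref{assembly} gives $\kappa$ and $\M$.

All degrees of $\M$ lie in $S$. Closure under roots gives $\A(\M)\subseteq S$. Conversely, let $n\in S$, and let $d$ be a large multiple of $\kappa\prod_{p\mid n}p(p-1)$. By (\ref{fit}), structures of all the types of $n^d$ exist. For large $d$ they belong to our class. So $n^{dL}$ is a degree, and $n\in\A(\M)$.
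\end{IEEEproof}

\begin{theorem}\label{main2}
Let $S$ be a set of integers greater than $1$ whose prime divisors all lie in a finite set $\Pi$. There are a matroid $\M$ and an integer $c\geq1$ with
\[
\A(\M,1)=\{n^c:n\in S\}
\]
if and only if $S$ is closed under products and lies in NE. The matroid can be taken to be connected.
\end{theorem}
\begin{IEEEproof}
The `only if' part follows from Section~\ref{defs}. For the `if' part, add a unary relation $C$ to the vocabulary. Consider the structures with $C\neq\emptyset$ that have a type $(q,N,N')$ whose ratio is at most $q^{|\Pi|}$ and equals $n^{|C|}$ for some $n\in S\cup\{1\}$. This class is in NP. Let $\varphi$ be given by Fagin's theorem.

For $e\geq1$, obtain $\varphi_e$ by adding $e$ constants and the assertion that they list $C$ without repetition. Then $|\varphi_e|=O(e^2)$, while the arities and the number of variables are bounded independently of $e$. Put $e=\kappa\prod_{p\in\Pi}p(p-1)$. Choose $\kappa$ so large that $\kappa\geq\gamma\log|\varphi_e|$ and that (\ref{fit}) holds for $q_j\geq2^e$.

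Apply Lemma~\ref{assembly} to $\varphi_e$ and the set $\{n^e:n\in S\}$. For $n\in S$, all maximal prime power divisors of $n^e$ are at least $2^e>e$. Hence $\varphi_e$ has models of all the types of $n^e$. The two parts of the lemma give the result with $c=eL$.
\end{IEEEproof}

\begin{remark}
One cannot require $c=1$. The set of integers $2^a3^b>1$ satisfies the conditions, but a matroid with degrees $2$ and $3$ has every degree \cite{bc}.
\end{remark}

By Section~\ref{defs}, both theorems remain true when matroids are replaced by access structures, and degrees by the alphabet sizes of ideal schemes. We record two cases.

\begin{corollary}\label{six}
There is an access structure that has ideal schemes, all of which have an alphabet size that is a power of $6$. Its matroid is partition representable but not multilinear over any field.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{main1} to $\{6^j:j\geq1\}$ and take a port. A multilinear representation over any field specializes to one over a finite field, whose degree is a prime power.
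\end{IEEEproof}

\begin{corollary}
Let $\alpha>0$ be the supremum of a computable sequence of rationals. There is an access structure whose ideal schemes all have alphabet sizes $2^a3^b$ with $b<\alpha a$, and every rational in $[0,\alpha)$ occurs as $b/a$. If $\alpha$ is not computable, the set of ratios that occur for this fixed access structure is undecidable.
\end{corollary}
\begin{IEEEproof}
The set $\{2^a3^b:0\leq b<\alpha a\}$ satisfies the conditions of Theorem~\ref{main1}.
\end{IEEEproof}

\section{Conclusion}\label{concl}
We determined the sets of alphabets over which a matroid can be represented, or a secret can be shared ideally, when the dimension is left free. Concatenation, scaling and enumerability are the only restrictions. With finitely many primes, we also determined the exact sets of sizes up to a fixed power.

Our representations use a dimension that grows with the primes involved, so they say nothing about large primes in a bounded dimension. In particular, we do not know which sets of primes can occur as the prime members of $\A(\M,1)$.

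\appendices
\section{Proof of Lemma~\ref{matroid}}\label{appA}
If there is no layered solution for any $(N,\kappa)$, take the V\'amos matroid, which is connected and has no degree \cite{seymour}. So assume that there is one. Discard constraints with $X=Y$. Add a variable $X_0$ with
\begin{equation}\label{comm}
X_0-\omega_1\preceq\omega_2,\qquad X_0-\omega_2\preceq\omega_1 .
\end{equation}
Layered solutions extend by $X_0=\omega_1+\omega_2$.

\subsection{The ground set}
The graph $\Gamma_0$ has a vertex for each variable and an edge from $0$ to each handle. For each constraint (\ref{constraint}), it has a path of $t$ edges from $Y$ to $X$, with new interior vertices.

The graph $\Gamma$ has vertices $(v,i)$, where $v$ is a vertex of $\Gamma_0$ and $0\leq i\leq3k+3$ is the \emph{level}. Distinct vertices $(v,i)$ and $(w,j)$ are adjacent if $|i-j|\leq3$ and $v,w$ are equal or adjacent. Each of the top three levels is then merged into a single vertex, and loops and repeated edges are removed. We identify level $0$ with $\Gamma_0$ and call the other vertices \emph{upper}. The ground set of $\M$ is the edge set of $\Gamma$. It has $O_k(\ell)$ elements.

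\subsection{From a layered solution to a representation}
Take a layered solution, with uniformly random coefficients. We give every vertex a \emph{potential} $B^k\to B$.
\begin{itemize}
\item A variable has its value in the solution.
\item Along the $i$-th edge of the path for (\ref{constraint}), the potential increases by $\sum_l\lambda_{il}H_l+[i=1](X-Y)$. The $\lambda_{il}\in K$ are uniform subject to $\sum_i\lambda_{il}=0$.
\item An upper vertex has a uniformly random $K$-linear combination of the sources.
\end{itemize}
The choices for different families, paths and upper vertices are independent. Each edge receives the difference of the potentials of its ends.

Call a set of functions \emph{uniform of rank $r$} if it takes $|B|^r$ joint values, each equally often. If all subsets of a collection of $B$-valued functions are uniform of integer rank, these ranks form a matroid, by submodularity of entropy. Closure in that matroid is functional dependence.

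Fix a set $T$ of at most $k$ edges. We show that, with high probability, it is uniform of an integer rank that does not depend on $N$ or on the solution.

\emph{Reduction to a forest.} A component of $T$ that meets level $0$ stays within levels $\leq3k$. It therefore projects to a connected subgraph of $\Gamma_0$. These projections have at most $k$ edges in total. Add to them the edges from $0$ to the sources, and to all handles $H_l$ that occur in the constraints of their path edges. Call the result $\mathcal F$. It omits an edge of every path, so it is a forest. It has at most $2k<t$ edges from $0$ to handles that are not sources.

In each tree of $\mathcal F$ that does not contain $0$, choose a root. Subtract the potential of the root from all vertices of that tree, and from all upper vertices of the components of $T$ that project into it. The functions on $T$ do not change.

List the resulting potentials as $p_0,p_1,\ldots$ in this order: zero, which also stands for all roots; the sources; the other handles joined to $0$, in the order of their families; the remaining vertices of $\mathcal F$, parents first; the upper vertices of $T$. There are $O(k)$ of them. For $n>k$,
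\begin{equation}\label{step}
p_n=p_a+\sum_{c\in J_n}\lambda_{nc}p_c+Z_n,\qquad Z_n\preceq(p_c)_{c\in J_n},
\end{equation}
where $a<n$ and $\emptyset\neq J_n\subseteq\{1,\ldots,n-1\}$. For an upper vertex, $J_n$ consists of all the sources. The vector $(\lambda_{nc})_c$ is uniform and independent of $(p_0,\ldots,p_{n-1},Z_n)$. Indeed, any $t-1$ of the $t$ coefficient vectors of a family or a path are independent, and $u$ in (\ref{family}) depends only on earlier families.

\emph{Triangular form.} The $p_n$ are $K$-linear combinations of the sources and at most $8k$ other variables: four for each projected edge and four for each root. Merge the coordinates $i$ and $i+1$ whenever $i$ is exceptional for one of these variables. This divides the coordinates into intervals of length at most $8k+1=h$. Any $k$ linear combinations of the $p_n$ define a map $B^k\to B^k$ that is block triangular for these intervals. Its diagonal blocks are matrices over $K$, because the non-linear terms use only earlier intervals. Such a map is bijective exactly when the product of the block determinants is a unit of $K$.

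\emph{Induction.} We claim that every set of differences among $p_0,\ldots,p_n$ is uniform of integer rank, apart from the failure events described below. For $n=k$ this is the usual representation of a complete graph. For $n>k$, a set that involves $p_n$ is equivalent to $T'\cup\{p_n-p_b\}$, where $b<n$ and $T'$ is a set of earlier differences.

\textbf{Case I}: $p_c\preceq T'$ for every $c\in J_n$. By (\ref{step}), the set is equivalent to $T'\cup\{p_a-p_b\}$, and the induction hypothesis applies.

\textbf{Case II}: some $p_c$, $c\in J_n$, is not a function of $T'$. Take a basis of $T'$, add $p_c$, and complete with sources to $k$ independent functions. They define a bijection of $B^k$. Replace $p_c$ by $p_n-p_b$, and fix the other terms of (\ref{step}). The product of the block determinants becomes a polynomial in $\lambda_{nc}$ of degree $L$. Its leading coefficient is the product for the original bijection, which is a unit. So the new map is bijective except with probability at most
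\[
L\sum_{p\mid N}p^{-\kappa}\leq L\,2^{2-\kappa}\qquad(\kappa\geq2).
\]
When it is bijective, our set is uniform and its rank is one more than that of $T'$.

Which case occurs is determined by earlier ranks, so the ranks do not depend on the solution. Over all $T$ there are $O_k(\ell^k)$ failure events. For a suitable $\gamma(k)$, some choice of coefficients avoids all of them.

Now let $T$ be any set of edges, and take a maximal subset whose functions are jointly uniform on a full power of $B$. If the subset has $k$ elements, it determines the sources. Otherwise, adding any element of $T$ gives a set of size at most $k$, which is uniform of the same rank. In both cases $T$ is equivalent to the subset. Thus the edge functions represent a matroid $\M$ of rank $k$, with degree $N^L$. Its independent sets do not depend on $N$. This proves the second part of the lemma.

We record three properties of $\M$.
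\begin{description}
\item[(M1)] The edges from $0$ to the sources form a basis.
\item[(M2)] Each edge on the path for (\ref{constraint}) is spanned by the edges from $0$ to $H_1,\ldots,H_j$.
\item[(M3)] Four mutually adjacent vertices, at least two of them upper, induce $M(K_4)$.
\end{description}
The first two are clear from the potentials. For (M3), Case II shows that no edge is a loop, and that each added upper vertex raises the rank by one until it reaches $k\geq3$. So the six edges have rank $3$. Every spanning tree determines all six, and every triangle is dependent.

\subsection{From a representation to a solution}
Take any representation of $\M$ of degree $n$, and fix a base point in its domain. We construct a group $B$ of order $n$, written multiplicatively, and $B$-valued potentials $p_v$ that equal $1$ at the base point. An edge $vw$ is \emph{labelled} if its function is equivalent to $p_v^{-1}p_w$. We will label all edges.

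\emph{The first triangle.} Let $\alpha,\beta,\delta$ be the three top vertices, and let $v$ have level $3k$. Let $a,b,w$ be the functions of the edges $\alpha\beta,\alpha\delta,\alpha v$. By (M3) they are independent, and the functions of $v\beta$ and $v\delta$ are $Q_a(w)$ and $Q'_b(w)$. Here each of $\{Q_a\}$ and $\{Q'_b\}$ consists of $n$ distinct bijections. Relabel so that both are the identity at the base point.

The permutation $Q'_bQ_a^{-1}$ is a function of the edge $\beta\delta$, so it takes at most $n$ values. These include all the $Q'_b$ and all the $Q_a^{-1}$. The three sets therefore coincide and form a group $B$ of order $n$. The potentials $p_\alpha=1$, $p_\beta=Q_a^{-1}$, $p_\delta=(Q'_b)^{-1}$ label the triangle.

\emph{Adding a vertex.} Let $\alpha\beta\delta$ be any labelled triangle that forms $M(K_4)$ with a vertex $v$. Put $a=p_\alpha^{-1}p_\beta$ and $b=p_\alpha^{-1}p_\delta$, and define $w,Q_a,Q'_b$ as before. The triangle $v\beta\delta$ gives
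\[
Q'_b(w)=\Phi(Q_a(w),a^{-1}b)
\]
for some $\Phi$ that is bijective in each argument. Taking $a=b$, we can relabel so that $Q'=Q$. Relabel both again so that $Q_a(w_0)=a$, where $w_0$ is the value of $w$ at the base point. Setting $w=w_0$ shows that $\Phi$ is the multiplication of $B$. Hence $Q_b(w)=qb$, where $q=Q_1(w)$. The potential $p_v=p_\alpha q^{-1}$ labels the three new edges.

Moreover, $p_v$ is determined by the edges $v\alpha$ and $v\beta$ alone. Another choice would replace $q$ by some $f(q)$, with $f(1)=1$ and $f(q)a\preceq qa$. Comparing $(q,a)=(q,1)$ with $(1,q)$ gives $f(q)=q$.

\emph{Labelling $\Gamma$.} Suppose all edges with both ends above level $i$ are labelled. For a vertex $(v,i)$, take $\alpha=(v,i+1)$ and $\beta=(v,i+2)$. Every other neighbour $\delta$ above level $i$ forms a labelled triangle with them, and $(v,i+3)$ is such a neighbour. By uniqueness, a single potential for $(v,i)$ labels all its upward edges. Do this for all $v$. A neighbour $\delta$ at level $i$ now also forms a labelled triangle with $\alpha,\beta$, so the edges within level $i$ are labelled too. Descending to level $0$ labels every edge. Each copy of $M(K_4)$ after the first shares a triangle with the earlier edges, so $\M$ is connected.

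Multiply all potentials on the left by the inverse of the potential of $0$. By (M1), the potentials of the sources identify the domain with $B^k$, up to repeated points. By (M2), multiplying along the path for (\ref{constraint}) gives
\[
p_Y^{-1}p_X\preceq(p_{H_1},\ldots,p_{H_j}).
\]
In particular, (\ref{comm}) gives $p_{X_0}=\omega_1f(\omega_2)=\omega_2f'(\omega_1)$ with $f(1)=f'(1)=1$. Thus $\omega_1\omega_2=\omega_2\omega_1$, and $B$ is abelian. The potentials of the variables form a normalized solution. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{product}}\label{appB}
\begin{IEEEproof}
Let $\gamma_i(z')$ and $\delta_j(z)$ be the restrictions of $r_i$ and $l_j$ to $\win=0$. Setting $\win=0$ identifies the functions of the handles in (\ref{rl}) and (\ref{wij}). We obtain
\begin{align}
r_i&=\mu(z+U_i,z')-\mu(z,z')+\gamma_i(z'),\label{b1}\\
l_j&=\mu(z,z'+V_j)-\mu(z,z')+\delta_j(z),\label{b2}\\
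w_{ij}&=D(U_i,V_j)+\bigl(\gamma_i(z'+V_j)-\gamma_i(z')\bigr)+\bigl(\delta_j(z+U_i)-\delta_j(z)\bigr),\label{b3}
\end{align}
where
\[
D(U,V)=\mu(z+U,z'+V)-\mu(z+U,z')-\mu(z,z'+V)+\mu(z,z').
\]
Let $B_1$ be the set of $U$ for which $\mu(z+U,z')-\mu(z,z')$ does not depend on $z$. Define $B_2$ symmetrically. Both are subgroups. On $B_1\times B_2$, the function $D$ is biadditive and does not depend on $z,z'$. By (\ref{b1}) and (\ref{b2}), the values of $U_i$ lie in $B_1$ and those of $V_j$ lie in $B_2$. Since $x\cdot y$ is present, both subgroups contain $E_{2h,2h}B$.

The left side of (\ref{b3}) does not depend on $z,z'$, so neither do its two brackets. We may therefore telescope when summing over $i$ and $j$:
\[
w=D(\hat u,\hat v)+\sum_i\gamma_i(\hat v)+\sum_j\delta_j(\hat u).
\]
Coordinate $3h$ of this equation is (\ref{star}). Telescoping also gives $\gamma_i(z'+\hat v)=\gamma_i(z')+\gamma_i(\hat v)$. For $v=y$ this makes $g_u$ additive.

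For feasibility, let $b\circ b'\in B$ have $b^{(2h)}b'^{(2h)}$ in coordinate $3h$ and zero elsewhere. Take
\[
\mu=z\circ z',\qquad r_i=U_i\circ z',\qquad l_j=z\circ V_j,\qquad w_{ij}=U_i\circ V_j .
\]
These functions are layered, and the constraints hold by distributivity.
\end{IEEEproof}

\section{Proof of Lemma~\ref{ring}}\label{appC}
With additional small variables, write the equations in the forms $w=u+v$, $w=uv$ and $w=1$. Introduce operators $\Tr,\Theta,W$ and $C_j,C_j',D_j,D_j'$ for $j=1,2,3$. Let $a=\Tr x$, and add small variables $e,e^*\preceq x$. Let $\mathcal U$ consist of the variables of the equations together with $x,a,e,e^*$. Put
\[
f_1(X)=X^2-X,\qquad f_2(X)=1-X,\qquad f_3(X)=X+1 .
\]
Using Sections~\ref{endo} and~\ref{prod}, impose the following.
\begin{description}
\item[(R1)] $u\cdot y=y\cdot u$ and $u\cdot(x'\cdot y)=x'\cdot(u\cdot y)$, for $u\in\mathcal U$.
\item[(R2)] $w\cdot y=u\cdot y+v\cdot y$, $w\cdot y=u\cdot(v\cdot y)$, or $w\cdot y=y$, for each equation of the respective form.
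\item[(R3)] $A(a\cdot y)=a\cdot(Ay)$, for each operator $A$ just introduced.
\item[(R4)] $\Theta e=a\cdot e$, \ $\Tr\bigl(e^*\cdot(\Theta y-a\cdot y)\bigr)=0$, \ and \ $\Tr\bigl(e^*\cdot(e\cdot\Tr y)\bigr)=\Tr y$.
\item[(R5)] $C_jC_j'y=y$ and $C_jf_j(W)C_j'y=Wy+D_j\Tr D_j'y$, for $j=1,2,3$.
\end{description}

\subsection{Feasibility}
We work in each field $\F_{p^d}$ separately, where $d\geq p$. Let $\Tr$ be the trace to $\F_p$. Then (R1)--(R3) hold for all additive operators.

Take a basis $e_1,\ldots,e_d$ over $\F_p$ and its trace-dual basis $e_1^*,\ldots,e_d^*$. Put $\Theta e_i=ie_i$. Let $(e,e^*)=(e_i,e_i^*)$, where $1\leq i\leq p$ and $i\equiv a\pmod p$. This gives (R4).

Let $W$ be a nilpotent Jordan block of size $d$. Each $f_j(W)$ generates the same algebra as $W$, so it is conjugate to a companion matrix. A companion matrix differs from $W$ in at most one column, and every map of rank at most one factors through $\Tr$. This gives (R5).

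\subsection{What is forced}
\emph{Commutativity and associativity.} For $u\in\mathcal U\cup\{x'\}$ and each value of the sources, define an endomorphism of $G$ by
\[
\Psi_u(v)=u*v+g_u(v).
\]
By (\ref{star}), $u\cdot v=\Psi_u(v)+g'_v(u)$, and the last term does not depend on $y$. We can therefore compare the terms that depend on $y$ in (R1)--(R4).

The first equation of (R1) gives $u*y+g_u(y)=y*u+g'_u(y)$. Setting the other sources to zero gives $g_u=g_u'$. Taking $u=x$ then shows that $*$ is commutative.

The second equation gives $\Psi_u\Psi_{x'}=\Psi_{x'}\Psi_u$. Varying $x'$ shows that $\Psi_u$, and in particular $g_u$, commutes with $*$-multiplication by every element of $G$. Taking $u=x$ and varying $x$ shows that these multiplications commute with one another. Together with commutativity, this makes $*$ associative.

\emph{The identity.} Let $G_1$ be the subgroup generated by $(\Tr G)*G$. By (R3), each of our operators commutes with $\Psi_a$. Varying $x$, it commutes with $*$-multiplication by every element of $\Tr G$. Hence it preserves $G_1$.

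Set all sources other than $y$ to zero in the last two equations of (R4). This gives the operator identities
\[
\Tr\,g_{e^*}(\Theta-g_a)=0,\qquad \Tr\,g_{e^*}g_e\Tr=\Tr .
\]
By (\ref{star}), the first equation of (R4) reads $(\Theta-g_a)e=a*e+g_e(a)$. Apply $\Tr\,g_{e^*}$ and use $a\in\Tr G$:
\[
0=a*(\Tr\,g_{e^*}e)+a .
\]
So $\Tr G\subseteq G_1$.

Suppose $G_1\neq G$, and let $p$ divide $|G/G_1|$. The operators act on the non-zero $\F_p$-space $G/(G_1+pG)$, where $\Tr$ vanishes. By (R5), $W$ is conjugate there to each $f_j(W)$. So each $f_j$ permutes the finite non-empty set of eigenvalues of $W$ in $\overline{\F}_p$. If $\lambda$ is an eigenvalue, so is $1-\lambda$, and $f_1(\lambda)=f_1(1-\lambda)$. Injectivity gives $2\lambda=1$. The same applies to the eigenvalue $\lambda+1$, so $2=0$. This contradicts $2\lambda=1$.

Hence $G$ is generated by the products $u*v$. A finite commutative ring that equals its own square has an identity, by Nakayama's lemma. Thus $R=(G,+,*)$ is a commutative ring with identity.

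\emph{The equations.} For $u\in\mathcal U$, the map $\Psi_u$ is $R$-linear, so it is multiplication by $\Psi_u(1)=u+g_u(1)$. By (R2), the $\Psi_u$ satisfy the given equations. So do the shifted variables $u+g_u(1)$. \hfill$\blacksquare$

\end{document}
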